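# Enumerating Abductive Explanations under Constraints: An Algorithm and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coverage-based explanations remove the redundancy that constraints between features create among abductive explanations. Cooper and Amgoud, who introduced them, left open the enumeration of the preferred ones (pCPI-Xp's). We classify this problem for decision trees with threshold or subset tests, for every finite constraint language over a finite domain with at least three values. If the language is preserved by a majority operation that fits the tests, the first $K$ explanations can be found in time $N^{O(\log(K+2))}$, where $N$ is the input size. Otherwise it is NP-hard to decide whether a list of explanations is incomplete. The algorithm rests on a more general result. Whenever every dependency follows from at most two literals, the pCPI-Xp's and the contrastive explanations of any classifier can be jointly enumerated in output-quasi-polynomial time, given a sufficiency oracle. With three literals the problem is NP-hard. In lattice terms, this extends quasi-polynomial dualization from distributive to 2-distributive lattices.

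## 1 Introduction

A decision of a classifier usually has several reasons, and someone who wants to contest or audit it needs to see all of them. An abductive explanation is a minimal set of feature values that forces the decision. When features are linked by constraints, many of these explanations say nothing new, because they apply only to instances that another explanation already covers.

Cooper and Amgoud [6] therefore keep only the explanations of maximal coverage, and only one for each coverage. These are the *preferred coverage-based explanations* (pCPI-Xp's). Among the explainers they compare, only this one has all seven of their desirable properties. They prove that recognising a coverage-based explanation is $\Pi_2^{\rm P}$-complete, and they end by asking how pCPI-Xp's can be enumerated.

The question is central to the notion. The list of pCPI-Xp's can be exponentially shorter than the list of abductive explanations, but this helps only if a short list can be produced quickly. We make three contributions.

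The first is an enumeration algorithm for constraints of *rank two*, meaning that a literal implied by a set of literals is already implied by at most two of them. It works for any classifier. It also solves dualization in a class of lattices strictly larger than the distributive lattices treated by Elbassioni [9].

The second is a dichotomy for decision trees. We determine exactly which constraint languages allow enumeration in output-quasi-polynomial time, assuming NP has no quasi-polynomial algorithms. Under the Exponential Time Hypothesis (ETH), no language allows output-polynomial time.

The third concerns explanations computed from a sample. Rank two can then be recognised in polynomial time and gives output-quasi-polynomial enumeration, whereas rank three is NP-hard.

Section 2 gives the definitions, and Section 3 explains why known methods do not suffice. Sections 4, 5 and 6 present the three contributions. Section 7 discusses earlier work and Section 8 concludes. The proofs are in the appendix.

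## 2 Background

We use the framework of [6]. There are $n\ge2$ features with finite domains. A *literal* is a pair $(f,a)$ consisting of a feature and one of its values. An *instance* is a set of literals with exactly one literal per feature. A set $\mathcal C$ of constraints determines the set $\mathbb F[\mathcal C]$ of *feasible* instances, and a classifier $\kappa$ assigns a class to each of them. We fix a feasible instance $v$ whose class is to be explained.

**Definition 1 (Explanations).** The *coverage* of $E\subseteq v$ is $\mathrm{cov}(E)=\{x\in\mathbb F[\mathcal C]\mid E\subseteq x\}$.

- $E$ is *sufficient* (a weak AXpc) if $\kappa$ is constant on $\mathrm{cov}(E)$. An *AXpc* is a minimal sufficient set.
- A *CPI-Xp* is a sufficient set whose coverage is maximal among those of sufficient sets. An *mCPI-Xp* is a minimal CPI-Xp.
- A complete list of *pCPI-Xp's* contains exactly one mCPI-Xp for each maximal coverage.
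- A *contrastive explanation* is the complement in $v$ of a maximal insufficient set (cf. [14]).

Minimal and maximal always refer to inclusion. The *closure* of $E\subseteq v$ is the set of literals that it implies:
$$\mathrm{cl}(E)=\bigcap_{x\in\mathrm{cov}(E)}x\ \subseteq\ v .$$
A set is *closed* if it equals its closure. A *prime* is a set that is minimal among the sufficient closed sets.

**Proposition 1.** *The map $\mathrm{cl}$ is a closure operator, and $E$ is a CPI-Xp iff $\mathrm{cl}(E)$ is a prime. Choosing, for each prime $S$, one minimal set with closure $S$ gives a complete list of pCPI-Xp's. Each choice takes at most $n$ closure computations.*

Our task is therefore to enumerate primes. An algorithm is *output-quasi-polynomial* if it runs in time $2^{(\log(N+K))^{O(1)}}$, where $N$ is the input size and $K$ is the number of outputs. When we bound the time for the "first $K$" outputs, we also mean that the algorithm halts within that time if there are at most $K$.

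For lower bounds we use the following problem.

> **MORE.** Given a decision and a list of mCPI-Xp's with distinct coverages, is the list incomplete?

If MORE is NP-hard, then there is no output-quasi-polynomial algorithm unless all of NP is solvable in quasi-polynomial time. Indeed, one could run the algorithm for the time allowed for the length of the list, and check whether it halts with that many outputs.

When discussing decision trees, we give all features the domain $D=\{0,\dots,d-1\}$. Smaller domains are expressed by unary constraints. We consider three types of tree:

- a *threshold tree* has tests $f\le a$;
- a *subset tree* has tests $f\in T$, where $T\subseteq D$;
- a *multiway tree* has one branch for each value of the tested feature.

A *constraint language* $\Gamma$ is a finite set of relations on $D$. A constraint over $\Gamma$ applies one of these relations to a tuple of features. An operation $\mu:D^3\to D$ *preserves* a relation if applying $\mu$ coordinatewise to any three of its tuples gives a tuple of the relation. It is a *majority operation* if $\mu(a,a,b)=\mu(a,b,a)=\mu(b,a,a)=a$ for all $a,b$.

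## 3 Limits

**Filtering is too slow.** One could list all AXpc's and discard the subsumed ones. This fails for very simple constraints.

**Example 1.** Let $D=\{0,1,2\}$. For $i=1,\dots,k$, let $f_i,g_i,h_i$ be the lowest, median and highest grades of a student in subject $i$, so that $f_i\le g_i\le h_i$. Let $\kappa(x)=1$ iff every $g_i$ equals 1, and let $v$ give every feature the value 1. In each subject, an AXpc contains either $(g_i,1)$ or both $(f_i,1)$ and $(h_i,1)$. Hence there are $2^k$ AXpc's. The only pCPI-Xp is $\{(g_1,1),\dots,(g_k,1)\}$.

**The lattice is not distributive.** Finding the minimal closed sets that are contained in none of a given family of closed sets is called *dualization*. It is intractable in general [2, 7], and quasi-polynomial when the closed sets form a distributive lattice [9]. Example 1 is already outside this class, since $(g_i,1)$ follows from $(f_i,1)$ and $(h_i,1)$ together but from neither alone.

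**Polynomial time is too much to ask.** Kobayashi, Kurita and Wasa [17] proved that, under ETH, the minimal transversals of a hypergraph cannot be enumerated in output-polynomial time. A standard encoding transfers their result.

**Proposition 2.** *Under ETH, the pCPI-Xp's of decision trees cannot be enumerated in output-polynomial time. This holds for each type of tree, even without constraints.*

**In summary,** the appropriate goal is quasi-polynomial time, and reaching it requires an algorithm for non-distributive lattices.

## 4 Explanations and dependency rank

**Definition 2 (Rank).** A closure operator has *rank at most $r$* if $z\in\mathrm{cl}(E)$ always implies $z\in\mathrm{cl}(E')$ for some $E'\subseteq E$ with $|E'|\le r$.

In convexity theory the rank is called the Carathéodory number. It concerns all entailed dependencies, and so differs from the arity of the constraints. An operator of rank at most two is determined by its values on sets of size at most two. We assume that it is given by this table, which $O(n^3)$ entailment tests on $\mathcal C$ suffice to build.

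**Proposition 3.**

1. *The rank is at most two iff the following holds for every $z\in v$ and all feasible $x_1,x_2,x_3$ not containing $z$: some feasible $x$ does not contain $z$ and contains every literal of $v$ that belongs to at least two of $x_1,x_2,x_3$.*
2. *The rank is at most two if the constraints are preserved by a majority operation $\mu$ such that either $\mu(c,a,b)$ always lies between $a$ and $b$, or $\mu(c,a,b)$ always belongs to $\{c,a,b\}$.*

The median operation satisfies both conditions of item 2. It preserves Boolean clauses of length two and linear inequalities in two features, including those of Example 1.

Let $\mathcal B$ be a family of closed sets. Call a set *free* if it is contained in no member of $\mathcal B$, and let $\mathrm{Min}(\mathcal B)$ be the family of minimal free closed sets. If $\mathcal B$ consists of all the maximal insufficient sets, then $\mathrm{Min}(\mathcal B)$ consists of the primes. The next theorem is our main algorithmic result.

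**Theorem 1.** *Let $\mathrm{cl}$ be any closure operator of rank at most two on a set of size $n$. Given a family $\mathcal B$ of closed sets and a family $\mathcal A\subseteq\mathrm{Min}(\mathcal B)$, one can find a member of $\mathrm{Min}(\mathcal B)\setminus\mathcal A$, or establish that there is none, in deterministic time*
$$(n+|\mathcal B|)^{O(\log(|\mathcal A|+2))}.$$

The proof constructs polynomially many closed sets, called *separators*, with two properties. First, a solution can be reconstructed from the separators that contain it. Second, a solution that is not contained in a separator $P$ is contained in a set $P'$, from a second polynomial family, that has no solution in common with $P$.

The known solutions then take a majority vote on each separator. A missing solution that agrees with every vote can be reconstructed directly. Any other missing solution lies in a closed set containing at most half of the known solutions, and we search that set recursively.

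For an arbitrary classifier, $\mathcal B$ is not known in advance, but it can be discovered during the enumeration.

**Theorem 2.** *Suppose that the rank is at most two, and let $\kappa$ be any classifier, accessed through an oracle for sufficiency. The pCPI-Xp's and the contrastive explanations of $\kappa(v)$ can be jointly enumerated with at most $n+1$ oracle calls per output. The first $K$ outputs take time $(n+K)^{O(\log(K+2))}$.*

Theorem 1 also has a purely lattice-theoretic form. Following Huhn [13], a lattice is *2-distributive* if it satisfies
$$x\wedge(y_1\vee y_2\vee y_3)=\bigvee_{i<j}\bigl(x\wedge(y_i\vee y_j)\bigr).$$

**Corollary 1.** *Dualization takes output-quasi-polynomial time in finite 2-distributive lattices, given by their join-irreducible elements and a polynomial-time test for $z\le\bigvee T$ on these elements.*

## 5 Complexity analysis for decision trees

For decision trees we want a bound in terms of the number of pCPI-Xp's alone. The instances that reach a leaf form a *box*, that is, a product of sets of values, one for each feature. The possible non-empty sides of a box are the intervals for threshold trees, all non-empty subsets for subset trees, and the singletons and $D$ for multiway trees. Write $\langle a,b\rangle$ for the smallest possible side containing $a$ and $b$.

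**Definition 3 (Fit).** A majority operation $\mu$ *fits* a type of tree if $\mu(c,a,b)\in\langle a,b\rangle$ for all $a,b,c\in D$.

Thus $\mu(c,a,b)$ must lie between $a$ and $b$ for threshold trees, and must equal $a$ or $b$ for subset trees. Every majority operation fits multiway trees.

**Theorem 3.** *Let $\Gamma$ be a constraint language over $D$, where $|D|\ge3$, and fix a type of tree. In the multiway case, assume that $\Gamma$ contains all unary relations. Consider trees of this type under constraints over $\Gamma$.*

1. *If some majority operation preserves $\Gamma$ and fits the type, then the first $K$ pCPI-Xp's of a decision can be computed in time $N^{O(\log(K+2))}$.*
2. *Otherwise, MORE is NP-hard.*

In the first case, any fixed number of explanations is found in polynomial time. The table gives some consequences. Boolean clauses are read as relations on $\{0,1\}\subset D$.

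| Constraints | Threshold trees | Subset trees |
|---|---|---|
| Boolean clauses of length two | quasi-polynomial | quasi-polynomial |
| $f=a\ \vee\ g=b$ | quasi-polynomial | quasi-polynomial |
| $f\le g$ | quasi-polynomial | NP-hard |
| $\neg f\vee\neg g\vee\neg h$ | NP-hard | NP-hard |

The first two rows are preserved by every majority operation, and the last by none. A majority operation fitting every type is given by $\mu(c,a,b)=c$ if $c=a$, and $\mu(c,a,b)=b$ otherwise.

**Example 1 (Cont.).** The median preserves $\le$ and fits threshold trees. On the other hand, any majority operation preserving $\le$ satisfies
$$1=\mu(1,0,1)\le\mu(1,0,2)\le\mu(1,1,2)=1,$$
so it does not fit subset trees. The same constraints are therefore tractable for one type of tree and hard for the other.

The assumption on multiway trees says that each feature may have its own domain, as in [6]. It cannot be omitted.

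**Proposition 4.** *There is a language over four values that is preserved by a majority operation and for which MORE is NP-hard on multiway trees.*

Theorem 3 also holds for *rule sets*, where the input is a list of boxes whose union is the region in which the class differs from $\kappa(v)$. For rule sets it extends to $|D|=2$. The tractable Boolean languages are then exactly those definable in 2-CNF.

## 6 Sample-based explanations

Replacing $\mathbb F[\mathcal C]$ by a labelled sample $\mathcal T$ in Definition 1 gives the dataset-based explanations (d-pCPI-Xp's) of [6]. We may assume $v\in\mathcal T$, since adding $v$ changes neither sufficiency nor inclusion between coverages. One such explanation can always be found in polynomial time [6]. For enumeration, the rank matters.

**Theorem 4.** *Let $m=|\mathcal T|$.*

1. *One can decide in polynomial time whether the rank is at most two. If it is, the first $K$ d-pCPI-Xp's can be computed in time $(n+m)^{O(\log(K+2))}$.*
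2. *MORE is NP-hard for Boolean samples in which each literal of $v$ fails in at most three instances. Such samples have rank at most three.*

A sample has a polynomial-time sufficiency test and at most $m$ contrastive explanations. Consequently, neither Theorem 1 nor Theorem 2 extends to rank three unless NP has quasi-polynomial algorithms.

## 7 Related work

The explanations studied here and the enumeration question come from [6], whose proofs also use the set of implied literals. Amadori et al. [1] address the question for tree ensembles when the constraints only order the thresholds, a case of rank one. They obtain incremental polynomial time with an NP oracle, and an anytime procedure.

Fredman and Khachiyan [11] gave the quasi-polynomial algorithm for Boolean dualization. Elbassioni extended it to products of lattices of small width [8] and to distributive lattices [9]. The latter is the closest predecessor of Theorem 1, and its exponent $o(\log N)$ is smaller than ours on the lattices it covers. Its decomposition along an ideal [9, Proposition 4] is a distributive counterpart of our Lemma 3. Halving the family of known solutions is also an established idea; see Boros and Makino [5]. The new ingredients here are the separators and the reconstruction of a solution from them. Theorem 2 follows the joint-generation scheme of [4, 12].

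Nourine and Vilmin [20] use a bounded Carathéodory number for a special case of dualization, in which the forbidden sets are generated by pairs. Proposition 3(1) is Gilmore's criterion for conformal hypergraphs [3]. The link between the Carathéodory number and Huhn's identities is known; see Libkin [19].

Babin and Kuznetsov [2] proved dualization hard for lattices given by data tables. Defrain and Nourine [7] proved it hard for implications with two premises, and their construction has rank three. Theorem 4(2) is a variant of these results, included to locate the threshold for samples. Our reductions use complementary literals to produce the known solutions, in the manner of [18]. The gadget for Theorem 3 is the indicator problem of Jeavons, Cohen and Gyssens [16].

## 8 Conclusion

For decision trees, a majority operation that fits the tests marks the boundary between output-quasi-polynomial enumeration of pCPI-Xp's and NP-hardness. For arbitrary classifiers and for samples, two is the largest rank that guarantees quasi-polynomial joint enumeration.

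Two cases lie outside the dichotomy: trees all of whose features are Boolean, and multiway trees whose language lacks some unary relations. The optimal exponent in Theorem 1 also remains to be determined.

## Appendix: Proofs

### Proof of Proposition 1

By definition, $\mathrm{cov}(E)\subseteq\mathrm{cov}(E')$ iff $E'\subseteq\mathrm{cl}(E)$. It follows that $\mathrm{cl}$ is extensive and monotone, and that $\mathrm{cov}(\mathrm{cl}(E))=\mathrm{cov}(E)$. So $\mathrm{cl}$ is idempotent, and
$$\mathrm{cov}(E)\subseteq\mathrm{cov}(E')\iff\mathrm{cl}(E')\subseteq\mathrm{cl}(E).$$
Sufficiency depends only on coverage, so maximal coverages of sufficient sets correspond bijectively to primes.

Given a prime $S$, examine its literals in turn and delete each one whose deletion leaves the closure equal to $S$. The result is a minimal set with closure $S$. Each proper subset of such a set has a smaller closure and is therefore insufficient. Hence the set is an mCPI-Xp. ∎

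We will use the facts that intersections of closed sets are closed, and that $v\cap x$ is closed for every feasible $x$.

### Proof of Proposition 2

Given a hypergraph with non-empty edges, take its vertices as features, let $v$ be the zero vector, and impose no constraints. Give class 0 to the characteristic vectors of the edges, and class 1 to all other instances. A tree of any type computes this classifier in polynomial size: it reads the features in order and stops when the prefix matches no edge.

Every subset of $v$ is closed, and it is sufficient iff its features meet every edge. The primes are thus the minimal transversals, and the result of [17] applies. ∎

### Proof of Proposition 3

(1) Suppose the rank is at most two. Let $E$ consist of the literals of $v$ that belong to at least two of $x_1,x_2,x_3$. Any subset of $E$ of size at most two is contained in some $x_i$, so its closure omits $z$. Hence $z\notin\mathrm{cl}(E)$, which gives the required $x$.

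Conversely, assume the condition, and let $E$ be minimal with $z\in\mathrm{cl}(E)$. Suppose that $E$ contains distinct literals $e_1,e_2,e_3$. By minimality, there are feasible $x_i\supseteq E\setminus\{e_i\}$ that omit $z$. The condition gives a feasible $x\supseteq E$ that omits $z$, a contradiction.

(2) We check the condition in (1). Let $z=(f,c)$, and let $a_i\ne c$ be the value of $f$ in $x_i$.

In the first case, two of these values, say $a_1$ and $a_2$, lie on the same side of $c$. The feasible instance $\mu(v,x_1,x_2)$ then omits $z$. It contains every literal of $v$ that belongs to $x_1$ or $x_2$, which suffices.

In the second case, take $\mu(x_1,x_2,x_3)$. Its value at $f$ is one of the $a_i$, and it contains every literal shared by two of the $x_i$. ∎

### Proof of Theorem 1

Write $v$ for the ground set. For $S\in\mathrm{Min}(\mathcal B)$, call $M\in\mathcal B$ *tight for $S$* if $S\cap M$ is maximal among the sets $S\cap M'$ with $M'\in\mathcal B$. Note that $S\setminus M$ is never empty, because $S$ is free.

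**Lemma 1.** *Let $S\in\mathrm{Min}(\mathcal B)$.*

*(a) Every closed $R\subsetneq S$ is contained in some $M$ that is tight for $S$.*

*(b) If $M$ is tight for $S$ and $\ell\in S\setminus M$, then $S=\mathrm{cl}((S\cap M)\cup\{\ell\})$.*

*Proof.* (a) By minimality of $S$, the set $R$ is not free. So $R\subseteq S\cap M'$ for some $M'\in\mathcal B$. Take a maximal intersection $S\cap M$ containing $S\cap M'$.

(b) The closure is contained in $S$ and strictly contains $S\cap M$. If it differed from $S$, part (a) would contradict the tightness of $M$. ∎

Call a triple $(M,\ell,Z)$ *admissible* if $M\in\mathcal B$, $\ell\in v\setminus M$, and $Z\subseteq v$ is disjoint from $M\cup\mathrm{cl}(\{\ell\})$. For such a triple, define
$$\mathrm{sep}(M,\ell,Z)=\mathrm{cl}\Bigl(\{\ell\}\cup\{e\in M\mid \mathrm{cl}(\{e,\ell\})\cap Z=\emptyset\}\Bigr).$$
Apart from the computation of closures, the rank is used only in part (a) of the next lemma.

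**Lemma 2.**

*(a) If $(M,\ell,Z)$ is admissible, then $\mathrm{sep}(M,\ell,Z)\cap Z=\emptyset$.*

*(b) Let $M$ be tight for $S\in\mathrm{Min}(\mathcal B)$, let $\ell\in S\setminus M$, and let $Z\subseteq v\setminus(S\cup M)$. Then $(M,\ell,Z)$ is admissible and $S\subseteq\mathrm{sep}(M,\ell,Z)$.*

*Proof.* (a) Suppose that some $z\in Z$ belongs to $\mathrm{sep}(M,\ell,Z)$. Then $z\in\mathrm{cl}(E)$ for a set $E$ of at most two of the generators in the definition. If $\ell\notin E$, then $E\subseteq M$, so $z\in M$ because $M$ is closed. If $E=\{\ell\}$, then $z\in\mathrm{cl}(\{\ell\})$. Both contradict admissibility. The remaining case $E=\{e,\ell\}$ is excluded by the choice of generators.

(b) Since $S$ is closed, it contains $\mathrm{cl}(\{\ell\})$, and it contains $\mathrm{cl}(\{e,\ell\})$ for every $e\in S\cap M$. All these closures are therefore disjoint from $Z$. So the triple is admissible, and its generators include $(S\cap M)\cup\{\ell\}$. Apply Lemma 1(b). ∎

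Define two families of closed sets, using admissible triples only:
$$\mathcal P_1=\{\mathrm{sep}(M,\ell,\{z\})\},\qquad \mathcal P_2=\{\mathrm{sep}(M,\ell,P\setminus M)\mid P\in\mathcal P_1\}.$$
With $b=|\mathcal B|$, we have $|\mathcal P_1|\le bn^2$ and $|\mathcal P_2|\le b^2n^3$. Both families can be computed in polynomial time.

**Lemma 3.** *Let $S\in\mathrm{Min}(\mathcal B)$ and $P\in\mathcal P_1$, with $S\not\subseteq P$. Then there is $P'\in\mathcal P_2$ such that $S\subseteq P'$ and $P\cap P'$ is not free.*

*Proof.* The set $S\cap P$ is a closed proper subset of $S$. By Lemma 1(a), it is contained in some $M$ that is tight for $S$. Hence $Z=P\setminus M$ is disjoint from $S\cup M$. Choose $\ell\in S\setminus M$ and put $P'=\mathrm{sep}(M,\ell,Z)$. By Lemma 2, $S\subseteq P'$ and $P\cap P'\subseteq M$. ∎

For $Q\subseteq v$, let $U(Q)$ be the union of the minimal members of $\{Q\setminus M\mid M\in\mathcal B\}$, and put $\mathrm{core}(Q)=\mathrm{cl}(U(Q))$.

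**Lemma 4.** *Let $S\in\mathrm{Min}(\mathcal B)$ and $S\subseteq Q\subseteq v$. If every member of $\mathcal P_1$ that contains $S$ also contains $Q$, then $\mathrm{core}(Q)=S$.*

*Proof.* Let $M$ be tight for $S$, and choose $\ell\in S\setminus M$. If there were an element $z\in Q\setminus(S\cup M)$, then by Lemma 2 the set $\mathrm{sep}(M,\ell,\{z\})$ would contain $S$ but not $Q$. Therefore
$$Q\setminus M=S\setminus M\quad\text{for every tight }M.$$

If $M$ is not tight, choose a tight $M'$ with $S\cap M\subsetneq S\cap M'$. Then
$$Q\setminus M'=S\setminus M'\subsetneq S\setminus M\subseteq Q\setminus M,$$
so $Q\setminus M$ is not minimal. Thus every minimal difference comes from a tight set and is contained in $S$. This gives $\mathrm{core}(Q)\subseteq S$.

For every $M\in\mathcal B$, the set $Q\setminus M$ contains a minimal difference, which is non-empty because $Q$ is free. Hence $U(Q)\not\subseteq M$. So $\mathrm{core}(Q)$ is a free closed subset of $S$, and it equals $S$ by minimality. ∎

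For a free closed set $W$, define:

```
shrink(W):
    while some P in P1 does not contain W and W ∩ P is free:
        W := W ∩ P
    return core(W)
```

The loop runs at most $n$ times and keeps $W$ free and closed. When it ends, choose any $S\in\mathrm{Min}(\mathcal B)$ contained in $W$. If $P\in\mathcal P_1$ contains $S$, then $W\cap P$ is free, so $P$ contains $W$. By Lemma 4 the procedure returns $S$. Thus `shrink` finds, in polynomial time, a member of $\mathrm{Min}(\mathcal B)$ contained in its argument.

The main procedure takes a closed set $W$ and is first called with $W=v$.

```
search(W):
 1  if W is not free: return none
 2  A_W := the members of A that are contained in W
 3  if A_W is empty: return shrink(W)
 4  call a member of P1 ∪ P2 heavy if it contains more than half
        of the members of A_W, and light otherwise
 5  Q := the intersection of the heavy members of P1 (v if there are none)
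 6  R := core(Q)
 7  if R is free and shrink(R) is not in A: return shrink(R)
 8  for each light P in P1 ∪ P2:
 9      if search(W ∩ P) returns a set: return that set
10  return none
```

*Soundness.* Any set returned at line 3 or line 7 belongs to $\mathrm{Min}(\mathcal B)\setminus\mathcal A$.

*Completeness.* Suppose that some $S\in\mathrm{Min}(\mathcal B)\setminus\mathcal A$ is contained in $W$. We show by induction on $|\mathcal A_W|$ that the procedure returns a set. As $W$ is free, this is clear when $\mathcal A_W$ is empty.

Otherwise, suppose first that $S$ is contained in a light set $P$. Then $S\subseteq W\cap P$ and $|\mathcal A_{W\cap P}|\le|\mathcal A_W|/2$, so the induction hypothesis applies to the call at line 9.

Suppose instead that $S$ is contained in no light set. We claim that every heavy $P\in\mathcal P_1$ contains $S$. If not, Lemma 3 gives $P'\in\mathcal P_2$ such that $S\subseteq P'$ and $P\cap P'$ is not free. Members of $\mathcal A$ are free, so none is contained in both $P$ and $P'$. Since $P$ is heavy, $P'$ is light, a contradiction.

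The members of $\mathcal P_1$ containing $S$ are therefore exactly the heavy ones. Lemma 4 gives $R=S$, and line 7 returns $S$.

*Running time.* Each recursive call at least halves $|\mathcal A_W|$, so the depth is $O(\log(|\mathcal A|+2))$. Each call has at most $bn^2+b^2n^3$ children and does work polynomial in $n+b+|\mathcal A|$. The stated bound follows. ∎

### Proof of Theorem 2

We maintain a family $\mathcal A$ of primes and a family $\mathcal B$ of maximal insufficient sets, both initially empty, with the invariant $\mathcal A\subseteq\mathrm{Min}(\mathcal B)$. Maximal insufficient sets are closed, because closure preserves coverage. Every sufficient set is free.

Each round applies Theorem 1. If it returns a set $S$, we test $S$ for sufficiency.

- If $S$ is sufficient, then it is a prime, since its closed proper subsets are not free and hence are insufficient. Add $S$ to $\mathcal A$ and output a pCPI-Xp using Proposition 1.
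- Otherwise, extend $S$ greedily to a maximal insufficient set $M$, with at most $n$ further calls. Since $S$ is free, $M\notin\mathcal B$. Add $M$ to $\mathcal B$ and output $v\setminus M$. The invariant is preserved: members of $\mathcal A$ remain free, and their closed proper subsets remain non-free.

If Theorem 1 returns nothing, then $\mathcal A=\mathrm{Min}(\mathcal B)$. Every free closed set then contains a prime, so a closed set is free iff it is sufficient. Hence $\mathcal A$ contains all primes and $\mathcal B$ contains all maximal insufficient sets.

Every round except the last produces an output, which gives the time bound. ∎

### Proof of Corollary 1

Identify each lattice element with the set of join-irreducibles below it. These are the closed sets of the operator $\mathrm{cl}(T)=\{z\mid z\le\bigvee T\}$ on the join-irreducibles.

Suppose $z\le\bigvee T$ with $|T|\ge3$. Split $T$ into three non-empty parts, with joins $y_1,y_2,y_3$. By 2-distributivity, $z=\bigvee_{i<j}(z\wedge(y_i\vee y_j))$. Since $z$ is join-irreducible, $z\le y_i\vee y_j$ for some $i<j$. So $z$ lies in the closure of a proper subset of $T$. The rank is therefore at most two, and we apply Theorem 1 repeatedly. ∎

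### Proof of Theorem 3

**Part 1.** Let $\mu$ preserve $\Gamma$ and fit the type of tree. By Proposition 3(2), the rank is at most two. For multiway trees, the second condition there holds because $\mu$ preserves every unary relation.

We use the following result [10, 15]: satisfiability of constraints over a finite language preserved by a majority operation is decidable in polynomial time. Since $\mu$ fits the type, it preserves every possible side of a box, including singletons. We can therefore test in polynomial time whether a box contains a feasible instance extending given literals. In particular, we can compute closures: a literal $(f,c)\in v$ belongs to $\mathrm{cl}(E)$ iff no feasible instance extends $E$ and gives $f$ a value other than $c$.

Let $B$ be the box of a leaf whose class differs from $\kappa(v)$, and suppose that $B$ contains a feasible instance. If $x,y\in B$ are feasible, then $\mu(v,x,y)$ is feasible. It lies in $B$ because $\mu$ fits the type, and it contains $(v\cap x)\cup(v\cap y)$ because $\mu$ is a majority operation. Consequently, the sets $v\cap x$ with $x\in B$ feasible have a greatest member, namely
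$$M_B=\{e\in v\mid\text{some feasible }x\in B\text{ contains }e\}.$$
This set is closed and can be computed in polynomial time.

Let $\mathcal B$ consist of all these sets $M_B$. A subset of $v$ is insufficient iff it is contained in one of them. Hence $\mathrm{Min}(\mathcal B)$ is the set of primes, and $|\mathcal B|\le N$. Repeated use of Theorem 1, followed by Proposition 1, proves the claim.

**Part 2.** We reduce from 3-SAT. Let $\varphi$ have variables $p_1,\dots,p_k$. We may assume that every variable occurs, that each clause has three distinct variables, and that no propositional literal occurs in every clause.

*The gadget.* Take one feature for each triple $(c,a,b)\in D^3$. For each $r$-ary relation $R\in\Gamma$ and all $t,t',t''\in R$, impose $R$ on the features $(t_1,t'_1,t''_1),\dots,(t_r,t'_r,t''_r)$. The solutions of this gadget are exactly the ternary operations that preserve $\Gamma$. They include the projections $\pi_1,\pi_2,\pi_3$, which we regard as sets of literals.

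Let $B$ be the box whose side at $(c,a,b)$ is $\langle a,b\rangle$. It contains $\pi_2$ and $\pi_3$. A solution $\mu\in B$ containing both $\pi_1\cap\pi_2$ and $\pi_1\cap\pi_3$ would satisfy
$$\mu(c,c,b)=\mu(c,a,c)=c,\qquad\mu(c,a,b)\in\langle a,b\rangle .$$
Since $\langle a,a\rangle=\{a\}$, it would be a majority operation that fits the type. By hypothesis there is none.

It follows that the family $\{\pi_1\cap x\mid x\in B\text{ is a solution}\}$ has no greatest member. Let $M_1,\dots,M_s$ be its maximal members, so $s\ge2$. Choose solutions $x_j\in B$ with $M_j=\pi_1\cap x_j$, and call them *witnesses*. The gadget and the witnesses do not depend on $\varphi$.

*The instance.* Take $k$ disjoint copies of the gadget. Put $X(p_i)=\{x_1\}$ and $X(\neg p_i)=\{x_2,\dots,x_s\}$.

For each clause, and each choice of one witness from $X(\lambda)$ for each of its three literals $\lambda$, create a *rule*. This is the box that fixes the three corresponding copies to the chosen witnesses and restricts every other copy to $B$. There are at most $s^3$ rules per clause.

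Add $q\ge1$ unconstrained *selector* features, with $q$ logarithmic in the number of rules, and give each rule a distinct code in $\{1,2\}^q$. Define $\kappa(x)=0$ if the selectors of $x$ spell the code of a rule and $x$ satisfies that rule. Otherwise let $\kappa(x)=1$. A polynomial-size tree of the given type computes $\kappa$, by reading the selectors and then checking one box, feature by feature.

Let $v$ equal $\pi_1$ on every copy and 0 on every selector. It is feasible, and $\kappa(v)=1$.

*Trivial sets.* For $E\subseteq v$, write $E_i$ for its part in copy $i$. Let $B^*=B^k\times\{1,2\}^q$, and call $E$ *trivial* if $\mathrm{cov}(E)\cap B^*=\emptyset$. Triviality depends only on coverage and passes to supersets. Trivial sets are sufficient, since every instance of class 0 lies in $B^*$. As the copies and selectors are independent, $E$ is non-trivial iff it contains no selector literal and each $E_i$ is contained in some witness.

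Say that $E$ *asserts* $\lambda\in\{p_i,\neg p_i\}$ if $E_i$ is contained in no member of $X(\lambda)$. A non-trivial set never asserts both $p_i$ and $\neg p_i$. We claim:

> (∗) A non-trivial set is sufficient iff it asserts a literal of every clause.

Suppose that a non-trivial $E$ asserts no literal of some clause. For each literal $\lambda$ of that clause, choose a witness in $X(\lambda)$ containing the corresponding $E_i$. On each other copy, choose any witness containing $E_i$. Adding the code of the resulting rule gives a feasible instance of class 0 that contains $E$. Conversely, such an instance satisfies some rule, and the three witnesses of that rule show that $E$ asserts no literal of its clause. This proves (∗).

By (∗), a non-trivial sufficient set yields a satisfying assignment of $\varphi$. Conversely, given a satisfying assignment, put $E_i=M_2$ when $p_i$ is true and $E_i=M_1$ when it is false. The $M_j$ are pairwise incomparable, so this non-trivial set asserts every true literal. Hence $\varphi$ is satisfiable iff a non-trivial sufficient set exists.

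*The list.* Call $E$ *local* if it lies within one copy or consists of one selector literal. Let $\mathcal L$ be the family of minimal members of
$$\{\mathrm{cl}(E)\mid E\text{ is local and trivial}\}.$$
Closures are computed separately in each copy, and the gadget has constant size, so $\mathcal L$ can be computed in polynomial time. Every trivial set has a local trivial subset. Thus every trivial closed set contains a member of $\mathcal L$.

Each $T\in\mathcal L$ is a prime. Indeed, $T$ is sufficient, and any closed $R\subsetneq T$ is non-trivial by minimality. On all copies but at most one, $T$ contains only literals common to all solutions of the gadget. So $R$ asserts at most one propositional literal. Some clause omits that literal, and $R$ is insufficient by (∗).

If $\varphi$ is unsatisfiable, then every sufficient set is trivial, so $\mathcal L$ contains all primes. If $\varphi$ is satisfiable, then the closure of a non-trivial sufficient set contains a non-trivial prime, which is not in $\mathcal L$. Converting $\mathcal L$ to mCPI-Xp's by Proposition 1 completes the reduction. ∎

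*Rule sets.* Part 1 uses only the list of boxes. Part 2 uses $|D|\ge3$ only for the selectors, which can be omitted for rule sets. We still have $\kappa(v)=1$, because $s\ge2$ implies $\pi_1\notin B$. This proves the extension stated at the end of Section 5, since the Boolean relations preserved by majority are those definable in 2-CNF [15].

### Proof of Theorem 4

(1) The condition of Proposition 3(1) can be checked by examining all literals of $v$ and all quadruples of instances in $\mathcal T$. For the enumeration, apply Theorem 1 repeatedly with $\mathcal B=\{v\cap x\mid x\in\mathcal T,\ \kappa(x)\ne\kappa(v)\}$.

(2) Let $\varphi$ be as in the preceding proof. The sample contains the zero vector $v$, of class 1; an instance $u_\lambda$ of class 1 for each of the $2k$ propositional literals $\lambda$; and an instance $w_j$ of class 0 for each clause $j$. The features are as follows.

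- For each clause $j$ and each of its literals $\lambda$, the feature $g_{\lambda,j}$ equals 1 exactly on $u_\lambda$ and $w_j$.
- For each variable $p_i$ and each clause $j$, the feature $h_{i,j}$ equals 1 exactly on $u_{p_i}$, $u_{\neg p_i}$ and $w_j$.

These instances are distinct, since every variable occurs and there are at least two clauses. A literal $z\in v$ belongs to $\mathrm{cl}(E)$ iff every instance that omits $z$ also omits some literal of $E$. At most three instances omit $z$, so the rank is at most three.

A set $E$ is sufficient iff it covers no $w_j$. Its coverage is then determined by $\Lambda(E)=\{\lambda\mid u_\lambda\notin\mathrm{cov}(E)\}$, and maximal coverages correspond to minimal sets $\Lambda(E)$. To exclude $w_j$, the set $E$ must use some $g_{\lambda,j}$ or $h_{i,j}$. Hence, for sufficient $E$, the set $\Lambda(E)$ either contains a complementary pair or is a consistent set that meets every clause.

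Let $H_i$ consist of the literals $(h_{i,j},0)$ for all $j$. It is a minimal sufficient set, and $\Lambda(H_i)=\{p_i,\neg p_i\}$. No single literal meets every clause, so $H_1,\dots,H_k$ are mCPI-Xp's, with distinct coverages.

If $\varphi$ is unsatisfiable, then $\Lambda(E)$ contains a complementary pair for every sufficient $E$, so this list is complete. If $\varphi$ is satisfiable, choose a true literal $\lambda_j$ in each clause. The literals $(g_{\lambda_j,j},0)$ form a sufficient set whose $\Lambda$ contains no complementary pair, so the list is incomplete. ∎

### Proof of Proposition 4

Let $D=\{0,1,2,3\}$. Let $\Gamma$ contain the unary relations that include 0, and the binary relations $(f=a)\leftrightarrow(g=b)$ for $a,b\ne0$. It is preserved by the majority operation that returns 0 on three distinct arguments.

Recode the sample of Theorem 4(2) so that, for each feature, the at most three instances with a non-zero value receive distinct non-zero values. Restrict each feature to the values it takes in the sample. For each sample instance $t$ and all features $f,g$ that are non-zero on $t$, impose $(f=t_f)\leftrightarrow(g=t_g)$. All sample instances are feasible.

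If a feasible $x$ has $x_f\ne0$, then $x_f=t_f$ for some sample instance $t$, and the constraints give $v\cap x\subseteq v\cap t$. The closure operator is therefore the same as that of the sample.

Give class 0 exactly to the recoded instances $w_j$, which a polynomial-size multiway tree can do. The sufficient sets are then also those of the sample. Hence the primes are the same, and Theorem 4(2) applies. ∎
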